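# Sharp limits for derandomized crawling

Claude

*Autonomous unpublished manuscript*

**Azar, Horvitz, Lubetzky, Peres, and Shahaf [(2018) *Proc Natl Acad Sci USA* 115:8099–8103] schedule a web crawler in two steps: They compute the optimal randomized policy and then turn its probabilities into a deterministic schedule. In their experiments this reaches 99% of the optimal freshness. We determine what the approach can guarantee in the continuous-time model. For pages with Poisson changes, crawling periodically at the optimal probabilities always attains a fraction α ≈ 0.909 of the optimum, where α is an explicit constant. No derandomization that sees only the probabilities can guarantee more, even if it may alter the frequencies. When freshness may decay in any integrable way, the sharp constant is β ≈ 0.8007. We also prove that the earliest-deadline-first schedule of Azar et al., run indefinitely, attains these constants for almost every input, up to an error that vanishes with the largest probability. On exceptional inputs with unfavorable tie-breaking, it can fall below 83% of the optimum and below the random policy it replaces.**

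web crawling | derandomization | approximation ratio | low-discrepancy sequences

A crawler with limited bandwidth must decide how often to revisit each of $n$ changing pages. Cho and Garcia-Molina (ref. 1) modeled the changes by Poisson processes and showed that evenly spaced visits keep a cache fresher than random ones. Azar et al. (ref. 2) found that the best *random* policy has an explicit form, computable in time $O(n\log n)$. They proposed to keep its frequencies and to even out the visits by the earliest-deadline-first (EDF) rule. Their random policy has since been extended to per-host constraints (ref. 3) and used as the benchmark for learning unknown change rates (ref. 4).

The evidence that this method is near optimal is experimental. The only worst-case bound we know for its frequencies comes from comparing random and periodic visits page by page. That comparison gives 0.77 for Poisson changes and $1-1/e$ in general.

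There are two possible sources of loss. First, frequencies that are best for random visits need not be best for periodic ones. (They coincide for the linear costs of maintenance scheduling, ref. 5.) Second, the known guarantee for EDF controls the number of visits up to each time (refs. 6 and 7), but allows a gap to be anywhere from one slot to about twice its ideal length.

We determine the first loss exactly and prove that no use of the probabilities alone can repair it (*Theorem 1*). Retuning the explicit formula with full knowledge of the input cannot guarantee 96% either (*Claim 4*). We then show that the second loss vanishes when the probabilities are small and rationally independent (*Theorem 5*). In that regime, EDF is therefore an asymptotically optimal derandomization.

These are limits on the two-step method, not on crawling itself. Given all the page parameters, one can approximate the best periodic rates by a search over a Lagrange multiplier. Busa-Fekete et al. (ref. 8) build a scheduler on this idea and report a small experimental gain over ref. 2. Kleinberg and Immorlica (ref. 9) give an approximation scheme for a related problem in discrete time.

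The proof of *Theorem 1a* borrows the variational-inequality method from the price of anarchy in routing, and our hard instances are modeled on the two-link examples of that theory (refs. 10 and 11). The analysis of EDF combines the classical busy-period argument (ref. 12) with equidistribution. Sequences with controlled gaps are constructed by other means in ref. 13, and the dynamics of Tijdeman's low-discrepancy sequences are studied in ref. 14.

> **Significance**
>
> A common way to design a schedule is to optimize a random policy, which is easy to analyze, and then remove the randomness. For web crawling we find the exact worst-case price of this shortcut. It is about 9% of the optimal freshness in the standard model and about 20% for general freshness decay. This loss is incurred when the input is summarized by the optimal probabilities, so better rounding cannot recover it.

## What the Optimal Probabilities Can Guarantee

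**Pages and Schedules.** Choose the unit of time so that the bandwidth is 1. Page $i$ has a utility $\mu_i>0$ and a *lifetime* $L_i$, a positive random variable with finite mean. A copy of age $t$ has freshness $\mathbb P(L_i>t)$. In a *Poisson instance*, $L_i$ is exponential with rate $\Delta_i$; this is problem 2 of ref. 2. General lifetimes describe arbitrary nonincreasing, integrable decay of freshness.

A *schedule* is a possibly random list of crawls, chosen without observing the pages, with at most $(1+o(1))T$ crawls in $[0,T]$ in expectation. The cache starts empty. The value of a schedule is

$$\mathrm{VAL}=\liminf_{T\to\infty}\ \frac1T\,\mathbb E\int_0^T\sum_i\mu_i\cdot(\text{freshness of page } i \text{ at time } t)\,dt .$$

Crawling page $i$ at rate $r$, at Poisson times or periodically, earns respectively

$$f_i(r)=\mu_i\,\mathbb E\big[1-e^{-rL_i}\big],\qquad g_i(r)=\mu_i\,\mathbb E\min(1,rL_i) \tag{1}$$

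per unit time. Put $F(\rho)=\sum_if_i(\rho_i)$ and $\overline F(\rho)=\sum_ig_i(\rho_i)$. Since $F$ is strictly concave, it has a unique maximizer $\rho^*$ among probability vectors. This is the optimal randomized policy.

A crawl of page $i$ followed by a gap of length $s$ earns $\mu_i\mathbb E\min(s,L_i)$. Hence $N$ crawls earn at most $\mu_i\mathbb E\min(T,NL_i)$ during $[0,T]$. By Jensen's inequality, if page $i$ is crawled $r_iT$ times in expectation, then

$$\text{its expected earnings during } [0,T] \text{ are at most } T g_i(r_i). \tag{2}$$

So the best value of any schedule is $\mathrm{OPT}=\max_\rho\overline F(\rho)$, the maximum being over probability vectors. This is the benchmark of refs. 1 and 2.

***Problem 1 (Derandomization).*** INPUT: *The vector $\rho^*$ of an instance that is otherwise hidden.*

OUTPUT: *A schedule that maximizes the worst case of* $\mathrm{VAL}/\mathrm{OPT}$ *over the instances consistent with $\rho^*$.*

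There is no limit on running time, and the schedule need not have frequencies $\rho^*$.

**Solution.** Let $f(u)=u/(1+u)$ and $g(u)=u(1-e^{-1/u})$, with $g(0)=0$. In a Poisson instance, $f_i(r)=\mu_if(r/\Delta_i)$ and $g_i(r)=\mu_ig(r/\Delta_i)$. Define

$$\alpha=\inf_{u\ge0,\ v>0}\frac{g(u)+(v-u)f'(u)}{g(v)},\qquad \beta=\min_{0\le u\le1}\big(u+(1-u)e^{-u}\big). \tag{3}$$

We show below that $0.9085\le\alpha<0.9091$. The convex function defining $\beta$ is minimized at the root $u=0.4428\ldots$ of $e^u=2-u$, so $\beta=0.80065\ldots$.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold.*

*(a) Every Poisson instance satisfies $\overline F(\rho^*)\ge\alpha\,\mathrm{OPT}$.*

*(b) For every probability vector $\rho$ with entries in $(0,\delta]$ and every schedule, there is a Poisson instance with $\rho^*=\rho$ on which that schedule has $\mathrm{VAL}\le(\alpha+C\delta)\,\mathrm{OPT}$.*

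*For general lifetimes, both parts hold with $\beta$ in place of $\alpha$.*

Thus the best guarantee for *Problem 1* that holds for all inputs is exactly $\alpha$ for Poisson instances and exactly $\beta$ in general. Moreover, every input vector with small entries is nearly a worst case.

**Proofs.** We first locate the infimum in Eq. **3**. For $x=1/u$ we have $g'(u)=1-(1+x)e^{-x}$ and $g''(u)=-x^3e^{-x}$. So $g$ lies below each of its tangents:

$$g(v)\le \ell_x(v):=e^{-x}+\big(1-(1+x)e^{-x}\big)v\qquad(v\ge0). \tag{4}$$

This includes the limiting cases $\ell_\infty(v)=v$ and $\ell_0(v)=1$.

**Claim 2.** *We have $0.9085\le\alpha<0.9091$, and the infimum defining $\alpha$ is attained at a pair with $0<u<v$.*

***Proof:*** Let $\Phi(u,v)=g(u)+(v-u)/(1+u)^2$ and $m(v)=\inf_{u\ge0}\Phi(u,v)$. As an infimum of increasing affine functions, $m$ is concave and nondecreasing. Also $m(0)\ge0$, because $g\ge f$. Differentiation gives

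$$\frac{\partial\Phi}{\partial u}=\frac{2\,(V(u)-v)}{(1+u)^3},\qquad V(u)=u+\frac{1+u}{2}\Big((1+u)^2g'(u)-1\Big).$$

We show that $V$ is increasing. With $x=1/u$,

$$2V'(u)=1+3(1+u)^2g'(u)-(1+x)^3e^{-x}.$$

Suppose first that $x\ge1$. The inequality $(1+u)^2g'(u)>1$ is equivalent to $e^x(1+2x)/(1+x)^3>1$. This holds at $x=1$, and the logarithmic derivative of the left side has the sign of $2x^2-x$, so it holds for all $x\ge1$. Hence $V(u)>u$ and $2V'(u)>4-27/e^2>0$.

Suppose next that $x\le1$. Then $g'(u)=\int_0^xte^{-t}dt\ge x^2e^{-x}/2$, so

$$2V'(u)\ge1+(1+x)^2e^{-x}\big(\tfrac12-x\big)\ge1-2/e>0 .$$

Since $V(0+)=0$ and $V(u)\ge(u-1)/2$, the map $V$ is an increasing bijection of $(0,\infty)$. It follows that $m(V(u))=\Phi(u,V(u))$, which lets us evaluate $m$ at the points $v_j=V(u_j)$ below. The values of $v_j$ and $m(v_j)$ are rounded to six decimals.

| $j$ | $u_j$ | $v_j$ | $m(v_j)$ | $x_j$ | $c_j$ |
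|---|---|---|---|---|---|
| 1 | 1/11 | 0.194460 | 0.177919 | ∞ | 0.914 |
| 2 | 1/8 | 0.272265 | 0.241315 | 3.9 | 0.9088 |
| 3 | 1/7 | 0.312340 | 0.272487 | 3.42 | 0.9085 |
| 4 | 1/5 | 0.429070 | 0.357729 | 3 | 0.9085 |
| 5 | 1/2 | 0.752365 | 0.544495 | 2 | 0.916 |
| 6 | 2 | 1.717754 | 0.755578 | 1 | 0.919 |
| 7 | 8 | 6.121114 | 0.916829 | 1/3 | 0.926 |

Set $v_0=0$. Substitution shows that $m\ge c_j\ell_{x_j}$ at both $v_{j-1}$ and $v_j$. By the concavity of $m$ and Eq. **4**, we get $m\ge c_jg$ throughout $[v_{j-1},v_j]$. For $v\ge v_7$ we have $m(v)\ge0.916\ge0.916\,g(v)$. Thus $\alpha\ge0.9085$.

In the other direction, $\Phi(2/15,\,0.29)<0.25524$ and $g(0.29)>0.28077$, so $\alpha<0.9091$. Since $m/g\ge0.914$ outside $[v_1,v_4]$, the infimum is attained at some $v=V(u)$ with $1/11\le u\le1/5$. For such $u$ we showed that $V(u)>u$. □

***Proof of Theorem 1a:*** Because $\rho^*$ maximizes $F$, every probability vector $r$ satisfies

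$$\sum_i(r_i-\rho_i^*)f_i'(\rho_i^*)\le0. \tag{5}$$

In a Poisson instance, Eq. **3** with $u=\rho_i^*/\Delta_i$ and $v=r_i/\Delta_i$ gives

$$\alpha\,g_i(r_i)\le g_i(\rho_i^*)+(r_i-\rho_i^*)f_i'(\rho_i^*), \tag{6}$$

where the case $r_i=0$ follows by continuity. Summing over $i$ and using Eq. **5** yields $\alpha\overline F(r)\le\overline F(\rho^*)$.

For general lifetimes we use the inequality

$$\beta\min(1,v)\le\min(1,u)+(v-u)e^{-u}\qquad(u,v\ge0).$$

Its right side is affine and increasing in $v$, so it suffices to check $v=0$ and $v=1$. The case $v=0$ is $ue^{-u}\le\min(1,u)$. For $v=1$ and $u\le1$, use the definition of $\beta$. For $v=1$ and $u>1$, the right side is at least $1-e^{-2}>\beta$.

Now put $u=\rho_i^*L_i$ and $v=r_iL_i$ and take expectations. Since $f_i'(r)=\mu_i\mathbb E[L_ie^{-rL_i}]$, this gives Eq. **6** with $\beta$ in place of $\alpha$. □

The lower bound uses two kinds of pages that receive the same probabilities. The better schedule crawls only one kind, but the derandomization cannot tell which pages those are.

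***Proof of Theorem 1b:*** We treat both cases together. In the Poisson case, let $L$ be exponential with mean 1, let $(u,v)$ be the pair from *Claim 2*, and let $c=\alpha$. In the general case, let $L\equiv1$, let $u$ be the minimizer defining $\beta$, and let $v=1$ and $c=\beta$.

Within this proof write $f(t)=\mathbb E[1-e^{-tL}]$ and $g(t)=\mathbb E\min(1,tL)$. In both cases $g(t)\le t$, $f'(t)\ge1-2t$, and

$$g(u)+(v-u)f'(u)=c\,g(v). \tag{7}$$

Let $q=u/v$, an absolute constant in $(0,1)$. We may assume $\delta\le q/4$, since otherwise the assertion is trivial for large $C$.

Say that page $i$ has *type* $z>0$ if

$$L_i=\frac{zL}{\rho_i},\qquad \mu_i=\frac{\rho_i}{zf'(z)}. \tag{8}$$

Such a page satisfies

$$f_i'(\rho_i)=1,\qquad g_i(r)=\frac{\rho_i\,g(zr/\rho_i)}{zf'(z)}\le\frac r{f'(z)} .$$

The first identity shows that $\rho^*=\rho$ for every assignment of types.

Partition a circle of circumference 1 into arcs of lengths $\rho_1,\dots,\rho_n$. Choose a uniformly random arc of length $q$, independently of the schedule, and let $H$ be the set of pages whose arcs have their midpoints in it. Then $\mathbb P(i\in H)=q$ for every $i$, and $Q:=\sum_{i\in H}\rho_i\ge q-\delta$ always. Give type $u$ to the pages in $H$ and type $\delta$ to the others.

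Suppose that the schedule crawls page $i$ an expected $r_iT$ times during $[0,T]$, and let $S=\sum_ir_i\le1+o(1)$. By Eq. **2** and the concavity of $g$, its earnings per unit time, averaged over $H$, are at most

$$\frac q{uf'(u)}\sum_i\rho_i\,g\Big(\frac{ur_i}{\rho_i}\Big)+\frac{(1-q)S}{f'(\delta)}\ \le\ \frac{g(uS)}{vf'(u)}+\frac{(1-q)S}{1-2\delta}.$$

Let $T\to\infty$. By Fatou's lemma and Eq. **7**, some outcome of $H$ has

$$\mathrm{VAL}\le\frac c{1-2\delta}\cdot\frac{g(v)}{vf'(u)} .$$

On the other hand, crawl each $i\in H$ periodically at rate $\rho_i/Q$ and ignore the other pages. This shows that

$$\mathrm{OPT}\ge\frac{Q\,g(u/Q)}{uf'(u)}=\frac{\mathbb E\min(Q,uL)}{uf'(u)}\ge\Big(1-\frac\delta q\Big)\frac{g(v)}{vf'(u)} .$$

The ratio of the two bounds is $c+O(\delta)$. □

***Remark 3 (other constraints):*** When $\rho$ is uniform, the comparison schedule above is a round robin on $H$. The barriers $\alpha$ and $\beta$ therefore persist when the benchmark must crawl exactly one page per time slot. Also, Eq. **5** uses only the convexity of the feasible set. So *Theorem 1a* holds when $F$ and $\overline F$ are both maximized over any compact convex set of nonnegative rates, for example under per-host rate limits as in ref. 3.

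For Poisson instances, the solution in ref. 2 has the form $\rho_i^*=(A\sqrt{\mu_i\Delta_i}-\Delta_i)_+$. One might try to compensate for even spacing by rescaling the change rates before applying this formula. Even the best rescaling for the given instance can fall well short of 99%.

**Claim 4.** *There is a Poisson instance with three pages in which every feasible vector of the form $\rho_i=(A\sqrt{\mu_i\Delta_i}-B\Delta_i)_+$, with $A,B\in\mathbb R$, has $\overline F(\rho)<0.96\,\mathrm{OPT}$.*

***Proof:*** Rescale time so that the bandwidth is 13. Let the change rates be $10^5,\ 30,\ 3$, and let $\sqrt{\mu_i/\Delta_i}$ equal $1,\ 8/7,\ 2$, respectively. The rates $(0,10,3)$ give $\mathrm{OPT}>19.99$.

For a vector of the stated form, $u_i=\rho_i/\Delta_i$ is a convex function of $\sqrt{\mu_i/\Delta_i}$, so $u_2\le(6u_1+u_3)/7$. Feasibility gives $u_1\le13\cdot10^{-5}$ and $\rho_1\le13-30u_2-3u_3$. Applying Eq. **4** to the three pages with $x=\infty,\ 5,\ 0.71$, we obtain

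$$\overline F(\rho)\le19.164+7.6\,u_2-1.088\,u_3<19.17<0.96\cdot19.99.\qquad\square$$

## The Earliest-Deadline-First Schedule

Periodic schedules for different pages may collide, so ref. 2 instead assigns one crawl to each slot $t=1,2,\dots$. We restate its algorithm 3, run indefinitely, in terms of jobs.

Given a probability vector $\rho$, discard the pages with $\rho_k=0$ and put $P_k=1/\rho_k$. Job $j\ge1$ of page $k$ has *release time* $(j-1)P_k$, *deadline* $jP_k$, and *key* $\lceil jP_k\rceil$. An unserved job is *available* in slot $t$ if its release time is less than $t$. In each slot, EDF serves an available job of smallest key, with ties resolved in any way.

Under this rule, the number of crawls of page $k$ in the first $t$ slots differs from $t\rho_k$ by less than 1 (ref. 6; ref. 7, theorem 2 and its proof). Consequently, a job of page $k$ with deadline $d$ is served in a slot $\tau$ with

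$$d-P_k<\tau<d+1. \tag{9}$$

Call $\rho$ *generic* if its positive entries are linearly independent over $\mathbb Q$. Let $\eta(\delta)=\sqrt\delta\,\log^{3/2}(1/\delta)$. All implied constants below are absolute.

**Theorem 5.** *Consider any instance, with general lifetimes, and let $\delta\le1/4$. Let $\rho$ be a generic probability vector with $(1-\delta)\rho_i^*\le\rho_i\le\delta$ for all $i$. Then EDF on $\rho$, with any tie-breaking, has*

$$\mathrm{VAL}\ge\big(1-O(\eta(\delta))\big)\,\overline F(\rho^*).$$

In particular, whenever $\max_i\rho_i^*<\delta$, EDF on a small generic perturbation of $\rho^*$ attains the constants of *Theorem 1* up to $O(\eta(\delta))$. For almost every input, no perturbation is needed.

**Corollary 6.** *Let $0<\delta\le1/4$. For any fixed Poisson change rates and almost every utility vector with $\max_i\rho_i^*\le\delta$, EDF on $\rho^*$ has $\mathrm{VAL}\ge(\alpha-O(\eta(\delta)))\,\mathrm{OPT}$. For fixed general lifetimes the same holds with $\beta$. Conversely, there is a nonempty open set of Poisson instances with $\max_i\rho_i^*<\delta$ on which EDF on $\rho^*$ has $\mathrm{VAL}<(\alpha+\delta)\,\mathrm{OPT}$.*

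The main step is to show that a typical crawl is followed by a gap of almost the ideal length. Let $G_{i,j}$ be the time between the $j$th and $(j+1)$st crawls of page $i$, and put

$$\kappa_i=\limsup_{N\to\infty}\frac1N\sum_{j\le N}\Big(\frac{G_{i,j}}{P_i}-1\Big)_+ .$$

**Claim 7.** *If $\rho$ is generic and $\max_k\rho_k\le\delta\le1/4$, then $\sum_i\rho_i\kappa_i=O(\eta(\delta))$.*

***Proof:*** Fix a page $i$, and write

$$P=P_i\ge4,\qquad U_i=\sum_{k:\,P_k\ge P}\rho_k,\qquad h=5\sqrt{P\log P}\le3P .$$

We show that a long gap forces an unusually large number of jobs to be released near the deadline $d=jP$, and that this is rare.

*Counting releases.* For integers $a\le b$ in $(-P-1,P+2)$ and $y\in\{-1,\infty\}$, define the possibly empty intervals

$$I_k=\big[\min(a,\,y-P_k),\ \min(b,\,P+1-P_k)\big].$$

There are at most $18P^2$ triples $(a,b,y)$, and $|I_k|\le\max(b-a,\,P+2)\le3P$. Let $X_k$ be the number of points of $P_k\mathbb Z-d$ in $I_k$. Call $j$ *good* if every triple satisfies

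$$\sum_kX_k\le\sum_k\rho_k|I_k|+h+1. \tag{10}$$

We always have $X_i\le\rho_i|I_i|+1$. The other counts depend on $j$ only through the phases $(j\rho_k/\rho_i \bmod 1)_{k\ne i}$. Since $\rho$ is generic, Weyl's theorem shows that these phases are equidistributed on the torus.

For uniformly random phases, the $X_k$ with $k\ne i$ are independent. Each is a constant plus a Bernoulli variable and has mean $\rho_k|I_k|$, so their total variance is at most $3P$. By Bernstein's inequality, a given triple violates Eq. **10** with probability at most $e^{-h^2/(8P)}\le P^{-3}$. The violating phases form a finite union of boxes. Hence the indices $j$ that are not good have density at most $18/P$.

*Bounding a gap.* Let $j$ be good, let jobs $j$ and $j+1$ of page $i$ be served in slots $\tau$ and $\tau'$, and suppose that $G=\tau'-\tau>P$. We claim that

$$U_i\,(G-P)\le h+3. \tag{11}$$

Put $b=\lceil\tau'-d\rceil$. By Eq. **9**, this $b$ and the values of $a$ chosen below lie in the permitted range. Call a job *urgent* if its key is at most $\lceil d+P\rceil$, the key of the job served at $\tau'$. An urgent job of page $k$ that is served by slot $\tau'$ has release time at most $d+\min(b,\,P+1-P_k)$.

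*Case 1: Some slot in $(\tau,\tau')$ serves a job that is not urgent.* Let $s$ be the last such slot. The $\tau'-s$ jobs served in $(s,\tau']$ are urgent, so they were not available in slot $s$. Their release times are therefore at least $s$; in particular, $d\ge s$. All of these jobs are counted by the triple $(\lfloor s-d\rfloor,\,b,\,\infty)$.

For this triple, $|I_k|\le\tau'-s+2$ for every $k$. If $P_k\ge P$, then the right endpoint of $I_k$ is at most 1, and so $|I_k|\le d-s+2$. The second bound is smaller than the first by $\tau'-d$, which exceeds $G-P$ by Eq. **9**. Thus Eq. **10** gives

$$\tau'-s\le\tau'-s+2-U_i(G-P)+h+1,$$

which is Eq. **11**.

*Case 2: All $G$ jobs served in $(\tau,\tau']$ are urgent.* Each of them either has release time at least $\tau$ or was already available in slot $\tau$. In the latter case its key is at least $\lceil d\rceil$, so its release time exceeds $d-1-P_k$, where $k$ is its page. All of these jobs are therefore counted by the triple $(\lfloor\tau-d\rfloor,\,b,\,-1)$.

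For this triple, $|I_k|\le G+2$ for every $k$. If $P_k\ge P$, then the left endpoint of $I_k$ is $-1-P_k$, and so $|I_k|\le P+2$. Now Eq. **10** gives $G\le G+2-U_i(G-P)+h+1$, which is again Eq. **11**.

*Summing over pages.* Let $\varepsilon=7\sqrt{\delta\log(1/\delta)}$, so that $(h+3)/P\le\varepsilon$. Every gap of page $i$ is at most $3P$ by Eq. **9**. Hence

$$\kappa_i\le\min(2,\ \varepsilon/U_i)+36\delta .$$

Number the pages in order of decreasing period. Then $U_i\ge\rho_1+\dots+\rho_i$, and therefore

$$\sum_i\rho_i\kappa_i\le\int_0^1\min(2,\ \varepsilon/t)\,dt+36\delta=O(\eta(\delta)).\qquad\square$$

*Claim 7* weights pages by bandwidth, whereas most of the utility might belong to pages that are seldom crawled. The optimality of $\rho^*$ is what makes this weighting sufficient.

***Proof of Theorem 5:*** Let $\lambda=\max_if_i'(\rho_i^*)$. By optimality, $f_i'(\rho_i^*)=\lambda$ whenever $\rho_i^*>0$. Since $te^{-t}\le\min(1,t)$,

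$$\lambda=\sum_i\rho_i^*f_i'(\rho_i^*)\le\overline F(\rho^*). \tag{12}$$

For $0<G\le3P$ and $L>0$,

$$\min(G,L)\ge\min(P,L)+(G-P)\mathbf 1\{L>3P\}-\Big(1-\frac GP\Big)_+L\,\mathbf 1\{L\le3P\}.$$

Indeed, this is an equality when $L>3P$, and otherwise it follows from $\min(G,L)\ge\min(1,G/P)\min(P,L)$.

Apply this inequality to the gaps of page $i$. By Eq. **9**, their average tends to $P_i$. So the middle term averages to 0, and the average of $(1-G_{i,j}/P_i)_+$ has upper limit $\kappa_i$. Page $i$ therefore earns at least

$$g_i(\rho_i)-\rho_i\kappa_i\,\mu_i\,\mathbb E\big[L_i\mathbf 1\{L_i\le3P_i\}\big]$$

per unit time in the long run.

If $L_i\le3P_i$, then $\rho_i^*L_i\le3/(1-\delta)\le4$. Consequently,

$$\mu_i\,\mathbb E\big[L_i\mathbf 1\{L_i\le3P_i\}\big]\le e^4f_i'(\rho_i^*)\le e^4\lambda .$$

Also $\overline F(\rho)\ge(1-\delta)\overline F(\rho^*)$ by Eq. **1**. Summing over the pages and using Eq. **12** gives

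$$\mathrm{VAL}\ge\Big(1-\delta-e^4\sum_i\rho_i\kappa_i\Big)\overline F(\rho^*),$$

and *Claim 7* completes the proof. □

***Proof of Corollary 6:*** Fix the lifetimes, and suppose that $\rho^*$ has support $J$. For $i\in J$ we have $\mu_i=\lambda/\mathbb E[L_ie^{-\rho_i^*L_i}]$. Thus $(\mu_i)_{i\in J}$ is a smooth function of $(\lambda,\rho^*)$, which ranges over a manifold of dimension $|J|$.

The nongeneric vectors lie in countably many proper affine subspaces of the simplex on $J$, so they form a null set. A smooth map between manifolds of equal dimension sends null sets to null sets. Hence $\rho^*$ is generic for almost every $\mu$, and *Theorems 1a* and *5* give the guarantees.

For the converse, apply *Theorem 1b* to the uniform vector and its periodic schedule, with $n$ large. This gives a Poisson instance with $\max_i\rho_i^*<\delta$ and $\overline F(\rho^*)<(\alpha+\delta)\,\mathrm{OPT}$. Both inequalities persist nearby, because $\mathrm{OPT}$ and the unique maximizer $\rho^*$ depend continuously on $(\mu,\Delta)$. Finally, EDF on $\rho^*$ has $\mathrm{VAL}\le\overline F(\rho^*)$ by Eq. **2**. □

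***Remark 8 (derandomization can hurt):*** Genericity cannot be dropped from *Theorem 5*. Let $n$ be a multiple of 4 and let $\rho_i=1/n$. Using Eq. **8** with exponential $L$, give type $1/4$ to the first and last $n/4$ pages, and type $1/n$ to the others. Then $\rho^*=\rho$.

All keys are tied within each block of $n$ slots, so EDF may repeat the order $1,\dots,n,n,\dots,1$. The gaps of page $i$ then alternate between $2i-1$ and $2n-2i+1$. A crawl of a page of type $z$ followed by a gap $sn$ earns $(1+z)^2(1-e^{-s/z})$. For the pages of type $1/4$, the ratio $s$ is asymptotically uniform on $[0,\frac12]\cup[\frac32,2]$. So, as $n\to\infty$,

$$\mathrm{VAL}\to\frac12+\frac{25}{32}\Big(1-\frac{(1-e^{-2})(1+e^{-6})}4\Big)<1.112 .$$

The random policy does better, since $F(\rho^*)\to9/8$. A round robin on the pages of type $1/4$ earns $\frac{25}{16}(1-e^{-2})>1.351$. Thus $\mathrm{VAL}<0.824\,\mathrm{OPT}$ for large $n$. We have not determined the exact worst case of EDF on nongeneric inputs, or on inputs with large probabilities.

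---

1. Cho J, Garcia-Molina H (2003) Effective page refresh policies for web crawlers. *ACM Trans Database Syst* 28:390–426.
2. Azar Y, Horvitz E, Lubetzky E, Peres Y, Shahaf D (2018) Tractable near-optimal policies for crawling. *Proc Natl Acad Sci USA* 115:8099–8103.
3. Kolobov A, Peres Y, Lubetzky E, Horvitz E (2019) Optimal freshness crawl under politeness constraints. *Proceedings of the 42nd ACM SIGIR Conference*, pp. 495–504.
4. Upadhyay U, Busa-Fekete R, Kotłowski W, Pál D, Szörényi B (2020) Learning to crawl. *Proceedings of the 34th AAAI Conference on Artificial Intelligence*. arXiv:1905.12781.
5. Bar-Noy A, Bhatia R, Naor J, Schieber B (2002) Minimizing service and operation costs of periodic scheduling. *Math Oper Res* 27:518–544.
6. Tijdeman R (1980) The chairman assignment problem. *Discrete Math* 32:323–330.
7. Angel O, Holroyd AE, Martin JB, Propp J (2009) Discrete low-discrepancy sequences. arXiv:0910.1077.
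8. Busa-Fekete R, et al. (2025) A scalable crawling algorithm utilizing noisy change-indicating signals. *Proceedings of the ACM Web Conference 2025*. arXiv:2502.02430.
9. Kleinberg R, Immorlica N (2018) Recharging bandits. *Proceedings of the 59th IEEE Symposium on Foundations of Computer Science*, pp. 309–319.
10. Roughgarden T (2003) The price of anarchy is independent of the network topology. *J Comput Syst Sci* 67:341–364.
11. Correa JR, Schulz AS, Stier-Moses NE (2004) Selfish routing in capacitated networks. *Math Oper Res* 29:961–976.
12. Liu CL, Layland JW (1973) Scheduling algorithms for multiprogramming in a hard-real-time environment. *J ACM* 20:46–61.
13. Kempe D, Schulman LJ, Tamuz O (2018) Quasi-regular sequences and optimal schedules for security games. *Proceedings of the 29th ACM-SIAM Symposium on Discrete Algorithms*, pp. 1625–1644.
14. Berthé V, Carton O, Chevallier N, Steiner W, Yassawi R (2024) A dynamical view of Tijdeman's solution of the chairman assignment problem. arXiv:2405.08532.
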